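# Surrogate Models at Any Horizon: A Sharp Alignment Guarantee for Weight Update Attacks on Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in federated learning reveals its weights only after many local steps. The Surrogate Model Extension (SME) attacks such an update by treating it as a single gradient, evaluated somewhere between the initial and final weights. The known guarantee assumes that gradients have relative distance at most $G$ from a plane. It deteriorates with the number of steps $T$, exponentially so for SGD, and it contains an unquantified error term. In this work, we remove both defects. For gradient descent on a smooth convex loss, when no step moves against the overall update, some surrogate has cosine loss at most $25G^2$. This holds for every $T$ and every dimension, without strong convexity. More precisely, the misalignment angle is at most $\varphi+\arcsin 3G$, where $\varphi$ is the angle between the update and the plane, and the factor $3$ is optimal. For SGD with arbitrary noise of relative size $\nu$, the cosine loss is at most $64(G+\nu)^2$, again for every $T$.

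## 1 Introduction

Federated learning (FL) keeps training data on the clients and communicates only model weights (McMahan et al., 2017). Gradient inversion shows that one gradient can suffice to reconstruct the data behind it (L. Zhu et al., 2019; Geiping et al., 2020). An FL update, however, sums $T$ gradients taken at weights that the adversary never sees. It is therefore natural to ask whether long local training protects the client.

Zhu, Yao and Blaschko (2023), abbreviated ZYB below, proposed SME as an inexpensive attack in this setting. It searches the segment between the two observed models for a point whose gradient has the direction of the update. Their main theorems show that such a point approximately exists when the gradients are nearly two-dimensional. Since those bounds grow with $T$, they leave open whether enough local steps can destroy the alignment.

In this work, we show that the alignment is controlled by the low-rank defect and the relative noise alone. The proof does not reduce to a planar flow. It works in the full parameter space, where we exhibit a cone that the iterates could never re-enter if every surrogate were badly aligned.

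**Contributions.** (i) For gradient descent (GD), we prove a bound of $25G^2$ with no discretization error and no dependence on $T$. (ii) For SGD, we replace an exponential dependence on $T$ by a pathwise bound of $64(G+\nu)^2$, and give a second bound in which centered noise averages out. (iii) We show that the underlying angle bound is asymptotically sharp. The same examples show that the error term of ZYB does not vanish with the step size.

**Paper Organization.** Section 2 reviews earlier work, and Section 3 recalls the setting and the known bounds. Section 4 states the guarantees, and Section 5 the lower bounds. Section 6 discusses limitations. Appendix A contains the proofs.

## 2 Related Works

Multi-step updates can be attacked by simulating local training (Geiping et al., 2020; Dimitrov et al., 2022) or through a surrogate (ZYB). Xia et al. (2025) let the surrogate leave the segment and average two gradients. They also bound the single-point error by the smoothness constant times the mean distance to the iterates, plus the mean noise. That estimate needs no convexity, but it does not use low rank and does not vanish for planar trajectories. Ghosh and Bhattacharya (2026) use quadrature along a learned curve and evaluate it empirically. To our knowledge, the theorems of ZYB remain the best guarantees under the low-rank assumption.

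Our length estimate adapts the method of summing directional widths, developed for self-contracted curves by Manselli and Pucci (1991) and Daniilidis et al. (2010; 2015). Self-contractedness of GD is due to Gupta et al. (2021) and Böhm and Daniilidis (2022). The general length bounds in this literature depend on the ambient dimension, so we prove one for nearly planar paths. Our cone argument is a discrete relative of the invariance criterion of Nagumo (1942), and our concentration step follows Pinelis (1994). Durand-Cartagena and Lemenant (2019) realize prescribed curves as convex gradient flows. Our examples must also control the gradient on the chord, and we build them directly.

## 3 Preliminaries

### 3.1 Local Training and Surrogate Models

Throughout, $\ell:\mathbb R^p\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, $p\ge2$, and $0<\eta\beta<1$. The client runs
$$w_{t+1}=w_t+\Delta_t,\qquad \Delta_t=-\eta\big(\nabla\ell(w_t)+\epsilon_t\big),\qquad \|\epsilon_t\|\le E,$$
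for $0\le t<T$. GD is the case $E=0$. We write $d=w_T-w_0$ and assume $d\ne0$.

The *chord* $\mathcal W$ is the segment from $w_0$ to $w_T$. A *surrogate* is a point $q\in\mathcal W$ with $\nabla\ell(q)\ne0$. Let $\vartheta(q)$ be the angle between $\nabla\ell(q)$ and $w_0-w_T$. The cosine loss of SME at the true data is
$$\mathcal L_{sim}(q)=1-\cos\vartheta(q).$$

### 3.2 The Existing Guarantee

Let $P$ be the orthogonal projection onto a two-dimensional subspace $V$, and let $P^\perp=I-P$. ZYB assume that $\ell$ is also $L$-Lipschitz and $\gamma$-strongly convex, and that
$$\|P^\perp\nabla\ell(w)\|\le G\,\|\nabla\ell(w)\|.\tag{1}$$
No function is both Lipschitz and strongly convex on all of $\mathbb R^p$, so we read their conditions on a convex region containing the trajectories. They further require the gradient flow $w(s)$ from $w_0$ to satisfy
$$\cos\angle\big(\nabla\ell(w(s)),\,w_0-w(\eta T)\big)\ge G\qquad(0\le s\le\eta T).\tag{2}$$

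For GD, their Theorem 4.3 gives a surrogate with
$$\mathcal L_{sim}\le (G+C_{GD})^2+\Delta_{trun},\qquad C_{GD}=GL\sqrt{\frac{\eta T}{(1-\eta\beta/2)(\ell(w_0)-\ell(w_T))}}.\tag{3}$$
Here $\Delta_{trun}$ is the cosine loss after projection onto $V$. It is attributed to discretization and is not bounded explicitly. One always has $C_{GD}\ge G$. With the other parameters fixed, $C_{GD}$ grows at least like $\sqrt T$, because the decrease in loss is bounded.

For SGD, their Theorem 4.5 omits $\Delta_{trun}$. Its bound contains a term linear in $C_{GD}$ and a term proportional to $\eta TE(1+\eta\beta)^{T-1}$.

## 4 Aligning the Surrogate Gradient with the Weight Update

We begin with the planar case and then pass to high-dimensional GD and SGD.

### 4.1 Gradient Descent in a Plane

ZYB find an exact surrogate for planar gradient flow. Discrete steps turn out to cost nothing.

**Proposition 4.1.** *Let $p=2$ and $E=0$, and suppose that $\langle\Delta_t,d\rangle\ge0$ for all $t$. Then some surrogate has $\mathcal L_{sim}=0$.*

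The idea is that otherwise the descent direction points to the same side of the chord at all relevant points. The first step leaves to that side, and a step shorter than $1/\beta$ cannot return. Yet $w_T$ lies on the chord.

### 4.2 Gradient Descent in High Dimension

In higher dimension the path can wind around the chord without touching it. Moreover, the projection of a trajectory onto $V$ need not follow a planar vector field. We use the following assumption.

**Assumption 4.2.**

(a) Inequality (1) holds at $w_0,\dots,w_T$ and on $\mathcal W$.

(b) No step moves against the update: $Pd\neq0$, and $\langle\Delta_t,d\rangle\ge0$ and $\langle P\Delta_t,Pd\rangle\ge0$ for all $t$.

Part (b) is the counterpart of (2) for the iterates. For GD with $Pd\ne0$, it follows from (a) and $\langle\Delta_t,d\rangle\ge G\|\Delta_t\|\|d\|$. Define the *tilt* $\varphi\in[0,\pi/2)$ of the update by $\sin\varphi=\|P^\perp d\|/\|d\|$.

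**Theorem 4.3.** *Consider GD under Assumption 4.2. If $G\le1/5$, then $\sin\varphi\le4G$, and there is a surrogate $\widehat w$ with*
$$\vartheta(\widehat w)\le\varphi+\arcsin 3G,\qquad \mathcal L_{sim}(\widehat w)\le\sin^2\varphi+9G^2.\tag{4}$$
*For every $G$, there is a surrogate with $\mathcal L_{sim}\le25G^2$.*

The proof replaces the half-plane of Section 4.1 by a cone whose aperture depends on $G$ and $\varphi$. Each step is compared with a step started from a chord point at the same level of a modified loss. This comparison is unaffected by differences in speed, which is why $T$ and $L$ disappear.

**Remark 4.4.** The bound $25G^2$ is at most the explicit part of (3) whenever $C_{GD}\ge4G$, and their ratio tends to zero as $T$ grows. When $C_{GD}$ is close to $G$, the explicit part of (3) is the smaller number. Section 5 shows that in this regime it is not a valid bound by itself.

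### 4.3 Stochastic Gradient Descent

Let $m$ be the minimum of $\|\nabla\ell\|$ over the iterates and the chord. If $E>0$, assume $m>0$ and put $\nu=E/m$. If $E=0$, put $\nu=0$.

The next result holds path by path. It makes no probabilistic assumption, so it covers shuffled mini-batches and biased noise.

**Theorem 4.5.** *Under Assumption 4.2, there is a surrogate $\widehat w$ with*
$$\mathcal L_{sim}(\widehat w)\le64\,(G+\nu)^2 .$$

When the noise is centered, the assumptions can instead be placed on a noiseless reference path, as in ZYB. We allow two choices.

- **(GD)** The reference is GD from $w_0$ for $T$ steps, and it satisfies Assumption 4.2. Put $K=5$ and $\rho_0=0$.
- **(Flow)** The reference is the gradient flow on $[0,\eta T]$. It satisfies (2) with $G>0$, inequality (1) holds on the flow and its chord, and $\|\nabla\ell\|\le L$ on the flow. Its displacement has nonzero projection onto $V$. Put $K=8$ and $\rho_0=T\beta L\eta^2/2$.

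Let $w'$ be the endpoint of the reference path. Let $m'$ be the minimum of $\|\nabla\ell(q)\|$ over points $q\in[w_0,w']$ with $\ell(q)\ge\ell(w')$, and assume $m'>0$.

**Theorem 4.6.** *Suppose that each $\epsilon_t$ has mean zero given the past. For $\delta\in(0,1)$, let*
$$\rho=\rho_0+\eta E\sqrt{2T\log(2/\delta)},\qquad b_\delta=KG+\frac{\rho}{\|w'-w_0\|}+\frac{\beta\rho}{m'}.$$
*If $b_\delta<1$, then with probability at least $1-\delta$ some surrogate on the SGD chord has $\mathcal L_{sim}\le b_\delta^2$.*

**Remark 4.7.** Under the additional hypotheses of ZYB,
$$\|w'-w_0\|\ge\frac{\ell(w_0)-\ell(w')}{L},\qquad m'^2\ge2\gamma\big(\ell(w')-\min\ell\big).$$
Thus the Flow case applies in their setting and makes every error explicit. The noise enters through $\eta E\sqrt T$ in place of $\eta ET(1+\eta\beta)^{T-1}$. The bound is also quadratic, rather than linear, in both $G$ and $E$.

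## 5 Worst-Case Instances

The coefficients of $\varphi$ and $G$ in (4) are attained simultaneously, even when all hypotheses of ZYB hold and the step size tends to zero.

**Theorem 5.1.** *Fix $c\in[0,1]$ and $\iota>0$. There are $X,\beta>0$ such that the following holds for all sufficiently small $G>0$ and all sufficiently large $T$. Some smooth, strongly convex loss on $\mathbb R^3$ with $\beta$-Lipschitz gradient has a GD path with $\eta=X/T$ such that:*

1. *Inequality (1) holds on a compact convex set $Q$ containing the path and the gradient flow. Assumption 4.2 and condition (2) hold.*
2. *$|\varphi-cG|\le\iota G$, and every surrogate $q$ has $\vartheta(q)\ge(3+c-\iota)G$.*
3. *With $L=\max_Q\|\nabla\ell\|$, one has $C_{GD}\le(1+\iota)G$.*

**Remark 5.2.** Taking $c=1$ gives $\mathcal L_{sim}\ge(8-o(1))G^2$ on the whole chord, while $(G+C_{GD})^2=(4+o(1))G^2$. Hence $\Delta_{trun}$ cannot be dropped from (3), however small $\eta$ is.

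The order $\nu^2$ in Theorem 4.5 is also necessary. Take $T=1$, a linear loss with gradient in $V$, and noise of relative size $\nu<1$ that turns the step by $\arcsin\nu$. Then $G=0$ and $\mathcal L_{sim}=1-\sqrt{1-\nu^2}\ge\nu^2/2$ on the whole chord.

## 6 Discussion and Conclusion

For convex losses whose local steps do not move against the update, we have shown that the best surrogate has cosine loss $O((G+\nu)^2)$ and that this order is optimal. Longer local training can defeat the alignment only by increasing the low-rank defect or the relative noise, or by making the path turn back.

**Limitations and Future Work.** Like those of ZYB, our theorems require convexity and so do not directly cover neural networks. They concern the attack objective at the true data and do not assert that minimizing it recovers the data. The angle bound is asymptotically sharp for tilts up to $G$, but we locate the best universal constant in $\mathcal L_{sim}\le CG^2$ only within $[8,25]$. The constant $64$ has not been optimized.

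**Societal Impact.** These results analyze an existing attack. They caution against counting the number of local steps as a privacy safeguard.

## A Proofs

A convex function $f$ with $\beta$-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\tfrac1{2\beta}\|\nabla f(b)-\nabla f(a)\|^2\le f(b)-f(a)-\langle\nabla f(a),b-a\rangle\le\tfrac\beta2\|b-a\|^2.\tag{5}$$
Since $\eta\beta<1$, the upper bound gives, for every vector $\xi$,
$$f\big(w-\eta(\nabla f(w)+\xi)\big)\le f(w)-\tfrac\eta2\|\nabla f(w)\|^2+\tfrac\eta2\|\xi\|^2.\tag{6}$$
The inequality is strict if the step is nonzero.

In Sections A.1–A.3, Assumption 4.2 holds and $\Gamma:=G+\nu<1/3$. At an iterate or chord point, adding a vector of norm at most $E$ turns the gradient by at most $\arcsin\nu$. Hence every such perturbed gradient $a$, and in particular every step, satisfies
$$\|P^\perp a\|\le\Gamma\|a\|.\tag{7}$$
Also $\Delta_0\ne0$. This follows from $d\neq0$ if $E=0$, and from $m>E$ otherwise.

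### A.1 A Modified Loss

Fix $t<T$ and $\sigma\in[0,\eta]$. Define
$$f(w)=\ell(w)+\langle\epsilon_t,w\rangle,\qquad \Phi_\sigma(w)=w-\sigma\nabla f(w),\qquad F_\sigma(w)=f(w)-\tfrac\sigma2\|\nabla f(w)\|^2 .$$
Step $t$ is an exact gradient step on $f$, so $w_{t+1}=\Phi_\eta(w_t)$.

**Lemma A.1.**

(a) *For all $a,b$, $F_\sigma(b)-F_\sigma(a)\ge\langle\nabla f(a),\Phi_\sigma(b)-\Phi_\sigma(a)\rangle$.*

(b) *$F_\sigma(w_s)$ is nonincreasing in $s$. In particular, so is $f(w_s)$.*

(c) *If $\Delta_t\ne0$, then $F_\sigma(w_t)>f(w_T)$.*

(d) *For $s>t$, $\langle\Delta_t,w_s-w_t-\lambda\Delta_t\rangle\ge0$ with $\lambda=1/2$. If $E=0$, this holds with $\lambda=1$.*

*Proof.* (a) The left side minus the right side equals
$$f(b)-f(a)-\langle\nabla f(a),b-a\rangle-\tfrac\sigma2\|\nabla f(b)-\nabla f(a)\|^2,$$
which is nonnegative by (5).

(b) Apply (6) with $\xi=\epsilon_s-\epsilon_t$. This gives
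$$F_\sigma(w_{s+1})-F_\sigma(w_s)\le-\tfrac{\eta-\sigma}2\|\nabla f(w_s)\|^2-\tfrac\sigma2\|\nabla f(w_{s+1})\|^2+2\eta E^2 .$$
The right side is nonpositive, because $\|\nabla f\|\ge m-E\ge2E$ at every iterate.

(c) By the strict form of (6) and by (b), $F_\sigma(w_t)\ge F_\eta(w_t)>f(w_{t+1})\ge f(w_T)$.

(d) Convexity, (b) and (6) give
$$\langle\Delta_t,w_s-w_t\rangle\ge\eta\big(f(w_t)-f(w_s)\big)\ge\eta\big(f(w_t)-f(w_{t+1})\big)\ge\tfrac12\|\Delta_t\|^2.$$
If $E=0$, use (a) and (b) with $\sigma=\eta$, $a=w_t$ and $b=w_{s-1}$. They give $\langle\nabla f(w_t),w_s-w_{t+1}\rangle\le0$. ∎

### A.2 The Tilt of the Update

Put $e_1=Pd/\|Pd\|$, and let $n\in V$ be a unit vector orthogonal to $e_1$.

**Lemma A.2.** *If $E=0$ and $G\le1/5$, then $\sin\varphi\le3.95\,G$. In general, if $\Gamma\le1/8$, then $\sin\varphi\le6.5\,\Gamma$.*

*Proof.* Discard zero steps, and take $\lambda$ from Lemma A.1(d). That lemma with $s=T$ gives $\|w_{t+1}-w_T\|\le\|w_t-w_T\|$. Hence $\|w_t-w_T\|\le\|d\|$ for all $t$.

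Write $\xi_b=e_1\cos b+n\sin b$. By Assumption 4.2(b), $P\Delta_t=l_t\xi_{a_t}$ with $l_t>0$ and $|a_t|\le\pi/2$. Let $\Lambda=\sum_tl_t$ and $\tau=\Gamma/\sqrt{1-\Gamma^2}$. By (7), $\|P^\perp\Delta_t\|\le\tau l_t$.

For $s>t$, put
$$r=w_s-w_t-\lambda\Delta_t=(1-\lambda)\Delta_t+\Delta_{t+1}+\dots+\Delta_{s-1}.$$
Then $\langle e_1,r\rangle\ge0$. Lemma A.1(d) also gives
$$\langle\xi_{a_t},r\rangle\ge-l_t^{-1}\|P^\perp\Delta_t\|\,\|P^\perp r\|\ge-\tau^2\sum_{j=t}^{s-1}l_j .$$
If $0<b\le a_t$, then $\xi_b=\alpha e_1+\alpha'\xi_{a_t}$ with $\alpha\ge0$ and $\alpha'=\sin b/\sin a_t\in[0,1]$. Therefore
$$\lambda l_t\cos(a_t-b)\le\langle\xi_b,w_s-w_t\rangle+\tau^2\sum_{j=t}^{s-1}l_j .$$

Fix $b$. For each $t$ with $a_t\ge b$, let $s$ be the next such index, or $T$ if there is none. Summing over $t$, the right side telescopes:
$$\lambda\sum_{t:\,a_t\ge b}l_t\cos(a_t-b)\le\|d\|+\tau^2\Lambda .$$
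Multiply by $b$ and integrate over $(0,\pi/2]$, using $\int_0^ab\cos(a-b)\,db=1-\cos a$. Adding the symmetric inequality for negative angles gives
$$\lambda\sum_tl_t(1-\cos a_t)\le\frac{\pi^2}4\big(\|d\|+\tau^2\Lambda\big).$$

Now $\sum_tl_t\cos a_t=\|Pd\|\le\|d\|$. With $N=1+\pi^2/(4\lambda)$, we obtain $\Lambda\big(1-(N-1)\tau^2\big)\le N\|d\|$. Thus, whenever $N\Gamma^2<1$,
$$\sin\varphi\le\frac{\tau\Lambda}{\|d\|}\le\Gamma\cdot\frac{N\sqrt{1-\Gamma^2}}{1-N\Gamma^2}.$$
The last fraction increases with $\Gamma$. It is below $3.95$ at $(\lambda,\Gamma)=(1,1/5)$ and below $6.5$ at $(\lambda,\Gamma)=(1/2,1/8)$. ∎

### A.3 The Cone Argument

In this subsection assume $\sin^2\varphi+9\Gamma^2<1$, so that
$$\theta:=\varphi+\arcsin3\Gamma<\pi/2.$$
Let $e=d/\|d\|$, which is orthogonal to $n$, and let $Z=\{e,n\}^\perp$. Decompose every vector as $a=a_xe+a_yn+a_z$ with $a_z\in Z$.

Put $\mathbf c=(e_1)_z/\cos\varphi$, so that $\|\mathbf c\|=\tan\varphi$. The linear map $a\mapsto a_z-a_x\mathbf c$ vanishes on $V$, and its norm is at most $1/\cos\varphi$ by Cauchy–Schwarz. Hence every unit vector satisfying (7) obeys
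$$\|a_z-a_x\mathbf c\|\le g:=\Gamma/\cos\varphi .\tag{8}$$

Let $c_*=\cos\theta\tan\varphi$. Expanding $\sin(\theta-\varphi)=3\Gamma$ gives $\sin\theta=3g+c_*$. Define $k>0$ and $B\ge0$ by
$$k^2=\frac{2g}{g+c_*},\qquad B^2=\sin^2\theta-(g+c_*)^2=4g(2g+c_*).$$
If $\Gamma=0$, then $\varphi=g=c_*=0$, and we take $k=1$. In either case, direct substitution gives
$$B\ge k(g+c_*),\qquad kB\ge g,\qquad(1+k^2)\Big[(g+c_*)^2+\frac{4g^2}{k^2}\Big]=\sin^2\theta .\tag{9}$$

Call a unit vector $a$ *far* if it satisfies (7) and $0\le a_x<\cos\theta$. By (8), a far vector has
$$\|a_z\|\le g+c_*,\qquad|a_y|>B.\tag{10}$$

**Lemma A.3.** *Let $u$ be far, with $u_x,u_y>0$. Let $v$ be a unit vector satisfying (7), with $v_x\ge0$. Suppose that $v_y+k\langle\zeta,v_z\rangle\le0$ for some $\zeta\in Z$ with $\|\zeta\|\le1$. Then $D=u_xv-v_xu$ satisfies*
$$\langle u,D\rangle<0\qquad\text{and}\qquad kD_y\le\langle\zeta,D_z\rangle .$$

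*Proof.* Note that $D_x=0$.

**Case 1: $v_x\le u_x$.** Then $v$ is far. Since $v_y\le k\|v_z\|\le B$, (10) forces $v_y<-B$. Put $S=u_x+v_x>0$. Then $D_y<-BS$, and by (8),
$$\|D_z\|=\|u_x(v_z-v_x\mathbf c)-v_x(u_z-u_x\mathbf c)\|\le gS .$$
The second claim follows from $kB\ge g$. The first two inequalities in (9) also give $B^2\ge g(g+c_*)$, so
$$\langle u,D\rangle<\big(-B^2+g(g+c_*)\big)S\le0.$$

**Case 2: $v_x>u_x$.** Here $\langle u,D\rangle=u_x\langle u,v\rangle-v_x<0$.

Suppose the second claim fails. Put $\mu=u_x/v_x<1$ and $\mathbf c'=u_x\mathbf c$, so that $\|\mathbf c'\|\le c_*$. By (8), we can write $\mu v_z=\mathbf c'+\mathbf s$ and $u_z=\mathbf c'+\mathbf t$ with $\|\mathbf s\|,\|\mathbf t\|\le g$. Since $D=v_x(\mu v-u)$,
$$\begin{aligned}0<u_y&<\mu v_y-k^{-1}\langle\zeta,\mu v_z-u_z\rangle\\&\le-\big\langle\zeta,\,(k+k^{-1})\mathbf s+k\mathbf c'-k^{-1}\mathbf t\big\rangle\\&\le(k+k^{-1})g+\|k\mathbf c'-k^{-1}\mathbf t\|.\end{aligned}$$
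The cross terms cancel in the identity
$$\|k\mathbf c'-k^{-1}\mathbf t\|^2+\|\mathbf c'+\mathbf t\|^2=(1+k^2)\|\mathbf c'\|^2+(1+k^{-2})\|\mathbf t\|^2.$$
Squaring the bound on $u_y$ and adding $\|u_z\|^2$ therefore gives
$$\begin{aligned}1-u_x^2&<(k+k^{-1})^2g^2+2(k+k^{-1})g\,(kc_*+k^{-1}g)+(1+k^2)c_*^2+(1+k^{-2})g^2\\&=(1+k^2)\big[(g+c_*)^2+4g^2/k^2\big]=\sin^2\theta .\end{aligned}$$
This contradicts $0<u_x<\cos\theta$. ∎

**Proposition A.4.** *Some surrogate has $\vartheta\le\theta+\arcsin\nu$.*

*Proof.* Suppose not.

**Step 1: all descent directions on the chord lean to one side.** Put $a(q,\epsilon)=-\nabla\ell(q)-\epsilon$ and
$$\Omega=\{(q,\epsilon):q\in\mathcal W,\ \|\epsilon\|\le E,\ a(q,\epsilon)_x>0\}.$$
On $\Omega$, the vector $a$ makes an angle greater than $\theta$ with $e$. Its normalization is thus far, and $a_y\ne0$ by (10).

By convexity of $\ell$, moving $q$ toward $w_0$ does not decrease $a_x$. The slice of $\Omega$ at $q=w_0$ is convex. Hence $\Omega$ is connected, and $a_y$ has constant sign on it. Replacing $n$ by $-n$ if necessary, we assume $a_y>0$.

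We record a criterion for membership in $\Omega$. Let $f$ be the modified loss of step $t$. If $q\in\mathcal W$ and $f(q)>f(w_T)$, then convexity gives $\langle\nabla f(q),w_T-q\rangle<0$. Thus $(q,\epsilon_t)\in\Omega$.

**Step 2: the first step leaves the cone.** Define $\psi(a)=a_y+k\|a_z\|$. We will show that $\psi(w_t-w_0)>0$ for all $1\le t\le T$. Since $\psi(d)=0$, this is the desired contradiction.

By Lemma A.1(c) and the criterion, $(w_0,\epsilon_0)\in\Omega$. Hence $\psi(\Delta_0)>0$.

**Step 3: no later step returns.** Suppose that $\psi(w_t-w_0)>0\ge\psi(w_{t+1}-w_0)$. Put $v=\Delta_t/\|\Delta_t\|$. Let $\sigma\in(0,\eta]$ be the first value at which $X=\Phi_\sigma(w_t)-w_0$ satisfies $\psi(X)=0$.

There is a vector $\zeta\in Z$ with
$$\|\zeta\|\le1,\qquad X_z=\|X_z\|\zeta,\qquad v_y+k\langle\zeta,v_z\rangle\le0.$$
If $X_z\ne0$, take $\zeta=X_z/\|X_z\|$ and differentiate $\psi$ along the step. If $X_z=0$, then also $X_y=0$, and $\psi(w_t-w_0)>0$ gives $v_y<k\|v_z\|$. In that case take $\zeta=-v_z/\|v_z\|$, or $\zeta=0$ if $v_z=0$.

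By Lemma A.1(b) and continuity, some $q\in\mathcal W$ has $F_\sigma(q)=F_\sigma(w_t)$. By Lemma A.1(c), $f(q)\ge F_\sigma(q)>f(w_T)$, so $(q,\epsilon_t)\in\Omega$. Therefore $u=-\nabla f(q)/\|\nabla f(q)\|$ is far, with $u_x,u_y>0$.

Let $A=\Phi_\sigma(w_t)-\Phi_\sigma(q)$. Applying Lemma A.1(a) to the pair $w_t,q$ in both orders gives
$$\langle v,A\rangle\le0\le\langle u,A\rangle.$$
Since $u_x,v_x\ge0$, the vector $D=u_xv-v_xu$ satisfies $\langle A,D\rangle\le0$.

On the other hand, $A=X-(q-w_0)-hu$ with $h=\sigma\|\nabla f(q)\|>0$. The vector $q-w_0$ is parallel to $e$, while $D$ is orthogonal to $e$. Using $X_y=-k\|X_z\|$ and Lemma A.3,
$$\langle A,D\rangle=\|X_z\|\big(\langle\zeta,D_z\rangle-kD_y\big)-h\langle u,D\rangle>0 .$$
This contradiction completes the induction. ∎

### A.4 Proofs of Proposition 4.1 and Theorems 4.3 and 4.5

For $a,b\ge0$ with $a^2+b^2\le1$,
$$1-\cos(\arcsin a+\arcsin b)\le a^2+b^2.\tag{11}$$
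Indeed, put $s=1-a^2-b^2$. The claim is $\sqrt{s+a^2b^2}\ge s+ab$, which follows from $s\ge0$ and $s+2ab\le1$.

If $\nu<1$, then (6) gives $\ell(w_T)<\ell(w_0)$. By convexity,
$$\mathcal L_{sim}(w_0)<1.\tag{12}$$

*Proof of Theorem 4.3.* For $G\le1/5$, Lemma A.2 gives $\sin\varphi\le4G$ and $\sin^2\varphi+9G^2<1$. Proposition A.4 and (11) now give (4), and hence $\mathcal L_{sim}\le25G^2$. For $G>1/5$, use (12). ∎

Proposition 4.1 is the case $V=\mathbb R^2$ and $G=0$.

*Proof of Theorem 4.5.* For $\Gamma\le1/8$, Lemma A.2 gives $\sin^2\varphi+16\Gamma^2\le58.25\,\Gamma^2<1$. By Proposition A.4 and superadditivity of $\arcsin$ on $[0,1]$, some surrogate has
$$\vartheta\le\varphi+\arcsin3\Gamma+\arcsin\nu\le\varphi+\arcsin4\Gamma.$$
Then (11) gives $\mathcal L_{sim}\le64\Gamma^2$. For $\Gamma>1/8$, use (12) if $\nu<1$, and the trivial bound $\mathcal L_{sim}\le2$ otherwise. ∎

### A.5 Proof of Theorem 4.6

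**Step 1: a surrogate for the reference path.** We claim that the reference chord contains a point $q'$ whose cosine loss, relative to $w_0-w'$, is at most $K^2G^2$. In the GD case this is Theorem 4.3.

In the Flow case, sample the flow at spacing $\eta'=\eta T/j$ for a large integer $j$. The samples form a noisy gradient path with step size $\eta'$ and noise at most $\beta L\eta'/2$. By (1) and (2), the velocity of the flow satisfies both inequalities in Assumption 4.2(b). Integrating shows that the sampled steps do too.

The gradient does not vanish on the flow, by uniqueness of solutions. It does not vanish on the chord either, by (2) at the endpoint and convexity. Hence the relative noise tends to zero as $j\to\infty$. Theorem 4.5 and compactness of the chord give the claim with $K=8$.

Since $KG<1$, the cosine at $q'$ is positive. Convexity then gives $\ell(q')\ge\ell(w')$, so $\|\nabla\ell(q')\|\ge m'$.

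**Step 2: distance between the endpoints.** By (5), the map $w\mapsto w-\eta\nabla\ell(w)$ is nonexpansive. The GD endpoint is therefore within $\rho_0$ of $w'$: in the Flow case each step adds an error of at most $\beta L\eta^2/2$.

Let $r_t$ be the difference between the SGD and GD iterates. Then $r_{t+1}=a_t-\eta\epsilon_t$, where $a_t$ is determined by the past and $\|a_t\|\le\|r_t\|$. We have
$$\|r_{t+1}\|^2\le\|a_t\|^2+\eta^2E^2-2\eta\langle a_t,\epsilon_t\rangle .$$
The last term is conditionally centered and is bounded by $2\eta E\|a_t\|$ in absolute value.

For $\lambda>0$, the function $s\mapsto\cosh(\lambda\sqrt s)$ is convex and increasing on $[0,\infty)$. Bounding it by its secant gives
$$\begin{aligned}\mathbb E\big[\cosh(\lambda\|r_{t+1}\|)\mid\text{past}\big]&\le\tfrac12\sum_\pm\cosh\big(\lambda(\|a_t\|\pm\eta E)\big)\\&\le\cosh(\lambda\|r_t\|)\,e^{\lambda^2\eta^2E^2/2}.\end{aligned}$$
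For $E>0$, Markov's inequality with the optimal $\lambda$ yields
$$\Pr(\|r_T\|\ge s)\le2\exp\!\big(-s^2/(2T\eta^2E^2)\big).$$
For $E=0$ we have $r_T=0$. Thus $\|w_T-w'\|\le\rho$ with probability at least $1-\delta$.

**Step 3: transfer.** On this event, let $q\in\mathcal W$ have the same interpolation coefficient as $q'$. Then $\|\nabla\ell(q)-\nabla\ell(q')\|\le\beta\rho$.

The quantity $\sqrt{1-\cos\angle(a,b)}$ is a metric on directions, since it is proportional to the distance between the normalized vectors. When $\|a-b\|<\|a\|$, it is at most $\sin\angle(a,b)\le\|a-b\|/\|a\|$. The triangle inequality now gives $\sqrt{\mathcal L_{sim}(q)}\le b_\delta$. ∎

### A.6 Proof of Theorem 5.1

After adjusting $\iota$, it suffices to treat $c<1$. Put $b=1+c$. Choose $a\in(2,\sqrt{8b})$, and choose $\kappa>0$ with $(a+\kappa)^2<8b$. Let $U=(a,b-2)$. As $a\to\sqrt{8b}$,
$$\|U\|^2\to8(1+c)+(1-c)^2=(3+c)^2.$$
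Fix $a$ so that $\|U\|>3+c-\iota/2$.

**Step 1: a closed transverse path.** We construct a path $Y(x)=(y,z)$ from $0$ to $0$ with $Y'=U+D(x)$. It has five pieces. On the first and last, $D=0$. On the other three, $D_z=2$ and $\langle D,Y\rangle<0$, endpoints included.

1. Move with velocity $U$ for unit time, reaching $(a,b-2)$.

2. Move with velocity $(-2ab/(2-b),\,b)$ until $Y=(0,-\zeta_0)$, where $\zeta_0=(2-b)/2$. Here $D_y<0$, $y\ge0$ and $z<0$, so $\langle D,Y\rangle<0$.

3. Put $Y=-\zeta\,(\mu,1)$, where $\zeta$ decreases from $\zeta_0$ at rate $b$ and $\mu=(\kappa/b)\log(\zeta_0/\zeta)$. Then $Y'=(b\mu-\kappa,\,b)$, and
$$\langle D,Y\rangle=-\zeta\big(b\mu^2-(a+\kappa)\mu+2\big)<0,$$
because the discriminant is negative. Stop when $\mu=(a+2)/b$, at some $\zeta=\zeta_1>0$.

4. At this point $-Y=s_4(a+1,b)+s_5U$, where
$$s_4=\frac{\zeta_1(2a+4-2b)}{b(2a+2-b)}>0,\qquad s_5=\frac{\zeta_1}{2a+2-b}>0.$$
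Move with velocity $(a+1,b)$ for time $s_4$, so that $D=(1,2)$. The quantity $\langle D,Y\rangle$ is affine in time and starts negative. It ends at $-s_5(a+2b-4)<0$.

5. Move with velocity $U$ for time $s_5$, reaching $0$.

Let $X$ be the total time, and set $D=0$ outside $[0,X]$. By compactness, there is $M>0$ with $\langle D,Y\rangle\le-1/M$ on pieces 2–4. Fix a closed ball $\mathcal B\subset\mathbb R^3$ of radius $R$, centered at $0$, whose interior contains the graph of $Y$.

**Step 2: a convex potential.** Let $h:\mathbb R\to\mathbb R$ be smooth and convex, with $h'=0$ on $(-\infty,0]$ and $h'=1$ on $[1,\infty)$. Define
$$H_0(x,Y)=-\langle U,Y\rangle+M^{-1}h\big(-M\langle D(x),Y\rangle\big).$$
This function is convex in $Y$. The field $-\nabla_YH_0=U+h'(\cdot)D(x)$ equals $U$ at $Y=0$, and its $z$-component lies in $[c-1,c+1]$. The path of Step 1 solves $Y'=-\nabla_YH_0(x,Y)$.

For $r\in(0,1)$, mollify $H_0$ in $x$ with a nonnegative kernel of width $r$, and add $r\|Y\|^2/2$. Call the result $H$, and put $W=-\nabla_YH$. Then $H$ is smooth, $\nabla_Y^2H\succeq rI$, and
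$$W(x,0)=U,\qquad|W_z-c|\le1+rR\quad\text{on }\mathcal B.$$
The field $W$ is Lipschitz in $Y$, uniformly in $r$. Along the path of Step 1, it converges to $-\nabla_YH_0$ as $r\to0$, boundedly and at all but finitely many $x$. By Grönwall's inequality, the solution $Y_r$ of $Y'=W(x,Y)$, $Y(0)=0$, converges uniformly to that path. In particular $Y_r(X)\to0$, and the graph of $Y_r$ lies in the interior of $\mathcal B$ for small $r$.

For large $C$, the function $H+Cx^2$ has positive definite Hessian on $3\mathcal B$, by the Schur complement criterion. We extend it from $\mathcal B$ to the whole space. Let $\chi$ be a smooth cutoff that equals $1$ on $2\mathcal B$ and is supported in $3\mathcal B$. Let $\Theta$ be a smooth radial convex function that vanishes on $\mathcal B$, has bounded Hessian, and satisfies $\nabla^2\Theta\succeq I$ outside $2\mathcal B$. For large $C'$,
$$J=\chi\cdot(H+Cx^2)+C'\Theta$$
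is strongly convex on $\mathbb R^3$ and has Hessian bounded by some $\beta$. It satisfies $-\nabla_YJ=W$ on $\mathcal B$.

**Step 3: rescaling.** For $\delta\in(0,1]$, define
$$\ell(x,y,z)=-x+\delta^2J(x,y/\delta,z/\delta),\qquad Q=\{(x,\delta Y):(x,Y)\in\mathcal B\}.$$
This loss is strongly convex, and its gradient is $\beta$-Lipschitz for every $\delta$. On $Q$,
$$-\nabla\ell(x,\delta Y)=\big(1+O(\delta^2),\ \delta W(x,Y)\big).\tag{13}$$
Take $V=\operatorname{span}\{(1,0,c\delta),(0,1,0)\}$. By (13), for small $\delta$ inequality (1) holds on $Q$ with $G=(1+2rR)\delta$. Every sufficiently small $G$ arises in this way.

Start at $w_0=0$ with $\eta=X/T$. In the coordinates $(x,Y)$, GD is the Euler scheme for the field $(1-\delta^2\partial_xJ,\,-\nabla_YJ)$, which is Lipschitz uniformly in $\delta$. As $\delta\to0$ and $T\to\infty$, both the scheme and its flow converge uniformly to $(x,Y_r(x))$. Hence both stay in $Q$.

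By (13), all descent directions in $Q$ and both displacements lie within angle $O(\delta)$ of the positive $x$-axis. This gives Assumption 4.2(b) and condition (2), and proves part 1.

Write $\omega$ for any quantity that can be made arbitrarily small by first fixing $r$ small and then taking $\delta$ small and $T$ large. Then $d=(X+\omega,\ \delta\omega)$. Chord points thus have $Y=\omega$, and the uniform Lipschitz bound gives $W=U+\omega$ there. Consequently, uniformly over $q\in\mathcal W$,
$$G=(1+\omega)\delta,\qquad\varphi=(c+\omega)\delta,\qquad\vartheta(q)=(\|U\|+\omega)\delta .$$
This proves part 2.

Finally, $L=1+\omega$, $\eta\beta=\omega$ and $\ell(w_0)-\ell(w_T)=X+\omega$. Since $\eta T=X$, we get $C_{GD}=(1+\omega)G$, which proves part 3. ∎
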